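# Inflection Points of Transformed Bell-Shaped Densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Transformed density rejection needs a partition of the domain of a density $f$ into intervals that contain at most one inflection point of the power transform $T_c\circ f$. We ask when the number of these points can be bounded in advance. For bell-shaped densities, whose $n$th derivative has exactly $n$ zeros, a universal bound exists if and only if $c\in\{0,1,\frac12,\frac13,\dots\}$. There is then at most one inflection point on each side of the mode. For $c<0$ and a Laplace-type representation of the tail, we bound the number in terms of the first positive lobe of the representing function. It follows that there are at most two inflection points on each side of the mode for stable densities when $c\le0$, and for smooth generalized hyperbolic densities when $-1\le c\le0$. A stable density of index $\alpha<2$ is $T_c$-concave for $c=-1/(1+\alpha)$, the largest exponent its tails permit, exactly when it is a Cauchy density or is totally skewed with $\frac12\le\alpha\le\frac32$.

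**Keywords** Transformed density rejection · local concavity · bell-shaped density · stable distribution · generalized hyperbolic distribution

**Mathematics Subject Classification (2020)** 65C10 · 60E07 · 26A51

## 1 Introduction

Transformed density rejection builds hat and squeeze functions for a density $f$ from tangents and secants of $T_c\circ f$. Here $T_c(y)$ equals $y^c$, $\log y$ or $-y^c$ according as $c>0$, $c=0$ or $c<0$. The shape of the transformed density is governed by the *local concavity*

$$\mathrm{lc}_f=1-\frac{ff''}{f'^2}.$$

Wherever $f'\neq0$, the second derivative of $T_c\circ f$ has the sign of $c-\mathrm{lc}_f$. By the number of inflection points we always mean the number of sign changes of this second derivative.

Gilks and Wild (1992) treated log-concave densities, and Hörmann (1995) those for which $T_c\circ f$ is concave. Evans and Swartz (1998) admitted inflection points at known positions. Botts, Hörmann and Leydold (2011) showed that the positions are not needed: it is enough to separate the inflection points from each other. The user must still know how many there are. Botts et al suggest inspecting a plot, and they obtain the number by calculation for three elementary families. Hörmann and Leydold (2022) extended the algorithm and applied it to the generalized hyperbolic distribution. We know of no proved general bound for that family or for the stable family, in both of which the local concavity is usually not elementary.

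For the untransformed density much more is known. Simon (2015) proved that positive stable densities are bell-shaped. Kwaśnicki (2020) extended this to all smooth extended generalized gamma convolutions, which include both families above, and Kwaśnicki and Simon (2022) characterized the whole bell-shaped class. These results settle the case $c=1$. Sampling on an unbounded domain, however, calls for $-1<c\le0$.

In this paper we ask what bell shape implies for the other exponents. It bounds the number of inflection points for the logarithm and the integer roots, and for no other power (Theorem 1). For negative exponents, an additional representation of the tail reduces the count to a simpler function (Theorem 2). This gives the exact count for stable densities and $c\le0$ (Theorem 3), and the bound of two on each side for smooth generalized hyperbolic densities and $-1\le c\le0$ (Theorem 4).

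Section 2 develops the counting method and Section 3 turns the count into a starting partition. The two families are treated in Section 4.

## 2 The Counting Method

The method rests on the fact that an oscillation of the local concavity cannot disappear when a bell-shaped density is differentiated. We state our conditions in Section 2.1 and prove this fact in Section 2.2. In Section 2.3 we differentiate finitely often. In Section 2.4 we let the order of the derivative tend to infinity. We work to the right of the mode, since the left side follows by reflection.

### 2.1 Conditions

**Condition 1** The density $f$ is *bell-shaped*. That is, it is smooth and positive on its domain $(z_0,\omega)$, which may be unbounded, and each $f^{(n)}$, $n\ge0$, tends to $0$ at both ends and has exactly $n$ zeros in between.

Kwaśnicki (2020) counts sign changes instead of zeros. By Rolle's theorem this is equivalent when no derivative vanishes on a whole subinterval of the domain, as is the case in all our examples.

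Put $F_n=(-1)^nf^{(n)}$, and for $n\ge1$ let $z_n$ be the largest zero of $F_n$. The mode is $M=z_1$. The zeros of $F_n$ divide the domain into $n+1$ intervals. Each contains a sign change of $F_{n+1}$, and hence exactly one of its zeros. Thus $z_n<z_{n+1}$, and

$$F_n>0\ \text{ on }(z_n,\omega),\qquad F_{n+1}<0\ \text{ on }(z_n,z_{n+1}).$$

We consider the local concavity of $F_n$,

$$\ell_n=1-\frac{F_nF_{n+2}}{F_{n+1}^2}\qquad\text{on } I_n=(z_{n+1},\omega).$$

The signs above give

$$\ell_n>1\ \text{ on }(z_{n+1},z_{n+2}),\qquad \ell_n(z_{n+2})=1,\qquad \ell_n<1\ \text{ on }I_{n+1}.\tag{1}$$

The second condition is first needed in Section 2.4.

**Condition 2** The domain contains $[2,\infty)$. There are numbers $0\le s_0<s_1$ and a $C^2$ function $m$ on $(s_0,\infty)$ that is integrable near $s_0$, is positive on $(s_0,s_1)$ and has a simple zero at $s_1$. For every sufficiently large $S$ there is a constant $C$ such that

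$$\Bigl|F_n(x)-\int_{s_0}^Ss^ne^{-sx}m(s)\,ds\Bigr|\le C\int_S^\infty s^{2n}e^{-s(x-1)}\,ds\qquad(n\ge0,\ x\ge2).\tag{2}$$

Inequality (2) holds if $f$ is, on $(0,\infty)$, the Laplace transform of an $m$ of polynomial growth. It also covers cases where the Laplace integral diverges, as it does for many stable densities.

### 2.2 Oscillations of the local concavity

Let $a\le b$. An *$(a,b)$-oscillation of length $N$* of $\ell_n$ is a sequence $x_1<\dots<x_N$ in $I_n$ with $\ell_n(x_i)<a$ for odd $i$ and $\ell_n(x_i)>b$ for even $i$.

**Lemma 1** *Assume Condition 1 and let $a\le b<1$. If $\ell_n$ has an $(a,b)$-oscillation of length $N$, then $\ell_{n+1}$ has an $\bigl(\frac a{1-a},\frac b{1-b}\bigr)$-oscillation of length $N$.*

*Proof* Since $\ell_n(x_1)<1$, all $x_i$ lie in $I_{n+1}$ by (1). For $d<1$ define on $I_{n+1}$

$$u_d=\frac{F_{n+1}^2}{F_{n+2}}-\frac{F_n}{1-d}=F_n\Bigl(\frac1{1-\ell_n}-\frac1{1-d}\Bigr).$$

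This function has the sign of $\ell_n-d$, and differentiation gives

$$u_d'=F_{n+1}\Bigl(\frac d{1-d}-\ell_{n+1}\Bigr).\tag{3}$$

For odd $i<N$ we have $u_a(x_i)<0<u_a(x_{i+1})$, so $u_a'(y_i)>0$ at some $y_i\in(x_i,x_{i+1})$. For even $i<N$ we have $u_b(x_i)>0>u_b(x_{i+1})$, so $u_b'(y_i)<0$ at some $y_i\in(x_i,x_{i+1})$.

To find the last point, note that $\liminf_{x\to\omega}F_{n+1}^2/F_{n+2}=0$. Otherwise $(1/F_{n+1})'=F_{n+2}/F_{n+1}^2$ would be bounded near $\omega$. For finite $\omega$ this contradicts $F_{n+1}\to0$, and for $\omega=\infty$ it contradicts the integrability of $F_{n+1}=-F_n'$. Hence $u_a$ and $u_b$ tend to $0$ along a sequence approaching $\omega$. There is therefore a point $y_N>x_N$ with $u_a'(y_N)>0$ if $N$ is odd, and with $u_b'(y_N)<0$ if $N$ is even. By (3), the points $y_1<\dots<y_N$ form the required oscillation. □

*Remark 1* The map $d\mapsto d/(1-d)$ is the inverse of the map $s\mapsto s/(1+s)$ by which concavity exponents change under integration (Borell 1975). For $N=1$ the lemma is essentially that classical rule. Comparing a ratio with the ratio of the derivatives, as in (3), is familiar from Glaser's (1980) analysis of hazard rates. Bell shape, through (1), allows us to repeat the comparison indefinitely.

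### 2.3 Roots and the logarithm

**Theorem 1** *Let $c$ be a real number.*

*(a) If $c\in\{0,1,\frac12,\frac13,\dots\}$ and $f$ is bell-shaped, then $T_c\circ f$ has at most one inflection point on each side of the mode.*

*(b) For every other $c$ and every $N$ there is a bell-shaped density $f$ on $\mathbb R$ for which $T_c\circ f$ has at least $N$ inflection points.*

*Proof* (a) Two sign changes of $\ell_0-c$ yield a $(c,c)$-oscillation of length 2. If $c=0$, it is also a $(\frac1k,\frac1k)$-oscillation for large $k$. We may thus assume $c=\frac1k$. Lemma 1 turns the level $\frac1k$ into $\frac1{k-1}$. After $k-1$ steps we obtain a $(1,1)$-oscillation of length 2 of $\ell_{k-1}$, which contradicts (1).

(b) Put $q=1/c$, and let $j=0$ if $q<0$ and $j=\lceil q\rceil$ if $q>0$. Then $r=j-q$ is positive, and $r<1$ when $j\ge1$. Consider

$$v(x)=x^q(1+\varepsilon\cos\log x),\qquad x>0.$$

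We have $v^{(j)}(x)=Ax^{-r}+\varepsilon\operatorname{Re}(Bx^{-r+i})$ with constants $A>0$ and $B\in\mathbb C$. This is the Laplace transform of

$$\mu(s)=s^{r-1}\Bigl(\frac A{\Gamma(r)}+\varepsilon\operatorname{Re}\frac{Bs^{-i}}{\Gamma(r-i)}\Bigr).$$

Fix $\varepsilon\in(0,1)$ so small that $\mu>0$.

For $R>1$ let $g_R(x)=\int_{1/R}^Re^{-sx}\mu(s)\,ds$ for $x>0$, and $g_R(x)=0$ otherwise. Let $v_R$ be the convolution of $g_R$ with $j$ copies of $e^{-x/R}\mathbf 1_{\{x>0\}}$. It is bounded, integrable and continuous on $(0,\infty)$. As $R\to\infty$ it increases pointwise to the $j$-fold integral of $v^{(j)}$ from $0$, which is $v$.

The function $g_R$ is integrable, vanishes on $(-\infty,0)$ and is completely monotone on $(0,\infty)$. The convolution of such a function with a normal density is bell-shaped, and convolution with exponential densities preserves this property (Kwaśnicki 2020, Theorems 3.7 and 4.3). So the convolution $f$ of $v_R$ with a centered normal density is a multiple of a bell-shaped density.

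Choose $R$ large and then the variance small. Then $f(x)-x^q$, like $v(x)-x^q$, has alternating signs at the points $e^{\pi},e^{2\pi},\dots,e^{(N+3)\pi}$. Since $T_c(x^q)=\pm x$ is linear, $(T_c\circ f)''$ changes sign at least $N$ times. Normalizing $f$ does not affect this count. □

By (1), the single inflection point in (a), if present, leads from concavity near the mode to convexity in the tail.

### 2.4 Negative exponents

In this section we assume Conditions 1 and 2 and write $c=-1/p$ with $p>0$. Define

$$\gamma(s)=1-s^2(\log m)''(s),\qquad s_0<s<s_1.$$

For $w(s)=s^{1-p}m(s)$ we then have

$$s^2(\log w)''=p-\gamma.\tag{4}$$

**Theorem 2** *Assume Conditions 1 and 2 and let $c=-1/p<0$. Suppose that the equation $\gamma=p$ has finitely many solutions in $(s_0,s_1)$ and that the set $\{\gamma<p\}$ has $k$ components. Then $T_c\circ f$ has at most $2k$ inflection points to the right of the mode. If $k=0$, it is concave there.*

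The bound depends only on the values of $m$ before its first zero, although $m$ changes sign infinitely often in our examples.

The proof needs the behavior of $\ell_n(x)$ for large $n$, both when $n/x$ stays above $s_0$ and when it does not. We begin with an estimate common to the two cases. Put $\varphi(s)=s^ne^{-sx}$ and $\theta(u)=ue^{1-u}$. Then $\theta(u)<1$ for $u\ne1$, and

$$\frac{\varphi(s)}{\varphi(\sigma)}=\theta(s/\sigma)^ne^{-(s-\sigma)(x-n/\sigma)}\le\theta(s/\sigma)^n\quad\text{if }\sigma=\frac nx\ \text{ or }\ s\ge\sigma\ge\frac nx.\tag{5}$$

Given $\sigma^*>0$, choose $S>\max(1,\sigma^*,s_1)$ so large that (2) holds and $s\,\theta(s/\sigma^*)\le e^{-s/(2\sigma^*)}$ for $s\ge S$. Let $n/x\le\sigma\le\sigma^*$ and $j\in\{0,1,2\}$. By (5), the right side of (2) with $n+j$ in place of $n$ is at most $C\varphi(\sigma)\int_S^\infty s^4e^{s-ns/(2\sigma^*)}ds$. Therefore, uniformly in such $x$ and $\sigma$ as $n\to\infty$,

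$$F_{n+j}(x)=\int_{s_0}^Ss^j\varphi(s)m(s)\,ds+O\bigl(\varepsilon^n\varphi(\sigma)\bigr).\tag{6}$$

Here and below, $\varepsilon\in(0,1)$ is a constant that may change from line to line.

We also put

$$D_{n,p}=(n+p)F_nF_{n+2}-(n+p+1)F_{n+1}^2 .$$

On $I_n$ this function has the sign of $-\frac1{n+p}-\ell_n$.

The next lemma is a version of the Post–Widder inversion formula (Widder 1941). Kwaśnicki and Simon (2022) used that formula for bell-shaped functions in a different way.

**Lemma 2** *Let $p>0$, $x=n/t$ and $Z=n!/x^{n+1}$. As $n\to\infty$, uniformly for $t$ in any compact interval $Q\subset(s_0,\infty)$,*

$$\frac{F_{n+1}(x)}Z\to t\,m(t),\qquad\frac{(n+p+1)D_{n,p}(x)}{Z^2}\to\Delta_p(t),$$

*where $\Delta_p=t^4(mm''-m'^2)+(p-1)t^2m^2$. In particular, $\Delta_p=t^2m^2(p-\gamma)$ on $(s_0,s_1)$, and $\Delta_p(s_1)<0$.*

*Proof* Use (6) with $\sigma=t$. Let $\chi$ be a smooth function with compact support in $(s_0,S)$ that equals 1 near $Q$. By (5), replacing $m$ by $\chi m$ in (6) causes a further error $O(\varepsilon^n\varphi(t))$. Since $Z=\int_0^\infty\varphi\ge\varphi(t)/x$, both errors are $O(n\varepsilon^nZ)$, while the main terms are $O(Z)$. The errors thus affect neither limit. With $r=n+p$ and $w=s^{1-p}\chi m$, we may assume

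$$F_{n+j}(x)=\int_0^\infty s^{r+j-1}e^{-sx}w(s)\,ds.$$

Let $W_j=\int_0^\infty s^{r+1}e^{-sx}w^{(j)}(s)\,ds$. Integration by parts gives

$$\begin{aligned}W_0&=F_{n+2},\\ W_1&=xF_{n+2}-(r+1)F_{n+1},\\ W_2&=x^2F_{n+2}-2(r+1)xF_{n+1}+r(r+1)F_n,\end{aligned}$$

and hence

$$W_0W_2-W_1^2=(r+1)D_{n,p}.\tag{7}$$

Now $\varphi/Z$ is a gamma density with mean $t(1+1/n)$ and variance $O(1/n)$. So $F_{n+1}/Z\to t\,m(t)$ and $W_j/Z\to t^{p+1}w^{(j)}(t)$, uniformly on $Q$. Finally, $t^{2p+2}(ww''-w'^2)=\Delta_p$ on $Q$. □

For the remaining range of $x$ we use Descartes' rule of signs (Pólya and Szegő 1976, Part V, Problem 80). On its half-line of absolute convergence, the Laplace transform of a piecewise continuous function $g$ has no more sign changes than $g$. For large $x$ it has the first sign taken by $g$. Hence the signs of the transform, read from right to left, form a subsequence of the signs of $g$, read from left to right.

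**Lemma 3** *Let $0<p_1<p<p_2$. Suppose that $\gamma-p$ has no zero in $(s_0,s_0+3\eta)$, where $\eta>0$ and $s_0+3\eta<s_1$. For all large $n$ the following statements hold on $I_n\cap[n/(s_0+\eta),\infty)$.*

*(a) If $\gamma>p$ near $s_0$, there is no point with $\ell_n<-\frac1{n+p_1}$.*

*(b) There are no points $x'<x''$ with $\ell_n(x')>-\frac1{n+p_2}$ and $\ell_n(x'')<-\frac1{n+p_1}$.*

*Proof* Put $\sigma_i=s_0+i\eta$ and $r=n+p$. Let $\hat w=0$ on $(0,s_0]$ and $\hat w=s^{1-p}m$ on $(s_0,\sigma_3]$. Beyond $\sigma_3$, continue $\log\hat w$ along its tangent. By (4), $\log\hat w$ is concave on $(s_0,\infty)$ if $\gamma>p$ near $s_0$, and convex otherwise. Define

$$G(x)=\int_0^\infty s^{r-1}e^{-sx}\hat w(s)\,ds,\qquad G_j=(-1)^jG^{(j)}.$$

For large $n$ these integrals converge on a neighborhood of $[n/\sigma_1,\infty)$.

Let $x\ge n/\sigma_1$ and $j\le2$. Since $\varphi$ decreases on $[\sigma_1,\sigma_2]$, the value $G_j(x)$ is at least a positive constant times $\varphi(\sigma_2)$. Its integrand agrees with that in (6) for $s\le\sigma_3$. Using (5) and (6) with $\sigma=\sigma_2$, we get $F_{n+j}=G_j(1+O(\varepsilon^n))$. Consequently

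$$1-\ell_n=(1-\mathrm{lc}_G)\bigl(1+O(\varepsilon^n)\bigr)$$

uniformly in $x$. The numbers $1/(n+p_1)$ and $1/(n+p_2)$ differ from $1/r$ by amounts of order $n^{-2}$. So for large $n$,

$$\ell_n<-\tfrac1{n+p_1}\ \Rightarrow\ \mathrm{lc}_G<-\tfrac1r,\qquad \ell_n>-\tfrac1{n+p_2}\ \Rightarrow\ \mathrm{lc}_G>-\tfrac1r.$$

The function $H=G^{-1/r}$ is positive and analytic with $H'>0$, and $H''$ has the sign of $\mathrm{lc}_G+1/r$. We compare it with lines $L(x)=a(x-b)$, $a>0$. For $x>b$, the difference $L-H$ has the sign of $G-L^{-r}$. The latter is the Laplace transform of

$$s^{r-1}\Bigl(\hat w(s)-\frac{e^{bs}}{a^r\Gamma(r)}\Bigr).$$

The signs of this function form a subsequence of $(-,+,-)$ in the concave case, and of $(-,+,-,+)$ in the convex case. The same is therefore true of the signs of $L-H$ read from right to left.

If (a) fails, then $H''<0$ at some point. Lowering the tangent at that point slightly gives a line for which $L-H$ has the signs $(+,-,+)$ nearby. This is impossible in the concave case.

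If (b) fails, then $H''$ changes from positive to negative at some point. Rotating the tangent about that point to a slightly smaller slope gives the signs $(+,-,+,-)$ from right to left. This is impossible in both cases. □

*Proof of Theorem 2* It suffices to show that $\ell_0$ has no $(c,c)$-oscillation of length $N=2k+1$. Suppose it has one. As the inequalities are strict, it is a $(-1/p_1,-1/p_2)$-oscillation for some $0<p_1<p<p_2$. By Lemma 1, each $\ell_n$ has a $\bigl(-\frac1{n+p_1},-\frac1{n+p_2}\bigr)$-oscillation $x_1^{(n)}<\dots<x_N^{(n)}$. Thus $D_{n,p_1}>0$ at its odd points and $D_{n,p_2}<0$ at its even points.

If $t$ is slightly larger than $s_1$, then $m(t)<0$. Lemma 2 gives $F_{n+1}(n/t)<0$ for large $n$, and so $x_1^{(n)}>z_{n+1}>n/t$. We may therefore pass to a subsequence along which

$$n/x_i^{(n)}\to t_i,\qquad s_1\ge t_1\ge\dots\ge t_N\ge0.$$

Whenever $t_i>s_0$, Lemma 2 yields $\Delta_{p_1}(t_i)\ge0$ for odd $i$ and $\Delta_{p_2}(t_i)\le0$ for even $i$. In particular $t_1<s_1$, and for these indices

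$$\gamma(t_i)<p\quad(i\text{ odd}),\qquad\gamma(t_i)>p\quad(i\text{ even}).\tag{8}$$

If $t_N>s_0$, then (8) shows that $\{\gamma<p\}$ has at least $k+1$ components, a contradiction.

If $t_N\le s_0$, choose $\eta$ as in Lemma 3. Part (a) of that lemma shows that $\gamma<p$ near $s_0$. Part (b) shows that $t_{N-1}>s_0$ when $N>1$. Replacing $t_N$ by a point slightly above $s_0$, we obtain (8) for all $i$, and the same contradiction. □

## 3 The Starting Partition

Theorem 1 settles the choice of partition for $c=0$. If a bell-shaped density is truncated to a compact subinterval of its domain, the mode is the only interior partition point that may be needed.

For the generalized inverse Gaussian density, Botts et al (2011) separate two inflection points by the minimum of the local concavity. This rule works whenever there are at most two inflection points on a side for every $c\in(-1,0)$, and one point then serves all these exponents.

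**Proposition 1** *Let $f$ be bell-shaped, and suppose that for every $c\in(-1,0)$ the function $T_c\circ f$ has at most two inflection points in $(M,\omega)$. Then*

$$\psi=\max\{-1,\min\{\mathrm{lc}_f,0\}\}$$

*is quasi-convex on $(M,\omega)$. If there are two inflection points for some $c\in(-1,0)$, then $\psi$ attains its minimum, and every minimizer lies between them.*

*Proof* Suppose that $x_1<x_2<x_3$ and $\psi(x_2)>\max\{\psi(x_1),\psi(x_3)\}$. Choose $c$ strictly between these two values. Since $\mathrm{lc}_f>1$ just to the right of $M$, the function $\mathrm{lc}_f-c$ changes sign at least three times, a contradiction.

If there are two inflection points, the signs of $\mathrm{lc}_f-c$ are $(+,-,+)$. The set $\{\psi<c\}=\{\mathrm{lc}_f<c\}$ is then nonempty and relatively compact in $(M,\omega)$. Hence the minimum of $\psi$ is attained, and only in this set. □

When the hypothesis holds on both sides, a starting partition consists of the ends of the domain, the mode, and one minimizer of $\psi$ on each side where a minimizer exists. Each interval then contains at most one inflection point, for all $c\in(-1,0]$ at once. The same remains true after any truncation of the density.

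## 4 Examples

We now apply the method to two families.

### 4.1 Stable Distributions

Let $0<\alpha<2$ and $-1\le\beta\le1$. Up to location and scale, the stable law has, for $\xi>0$, the characteristic function

$$\exp\bigl(-\xi^\alpha(1-i\beta\tan\tfrac{\pi\alpha}2)\bigr)\quad(\alpha\ne1),\qquad\exp\bigl(-\xi(1+\tfrac{2i\beta}\pi\log\xi)\bigr)\quad(\alpha=1).$$

Its density is bell-shaped (Kwaśnicki 2020, Corollary 1.3). Reflection replaces $\beta$ by $-\beta$, so it suffices to describe the right side. Put $c_\alpha=-1/(1+\alpha)$.

**Theorem 3** *Let $f$ be a stable density with $0<\alpha<2$. For $c\le0$ let $N(c)$ be the number of inflection points of $T_c\circ f$ to the right of the mode.*

*(a) If $\beta=-1$, then $f$ is log-concave to the right of the mode, and $N(c)=0$.*

*(b) If $\beta\ge\cot^2\frac{\pi\alpha}2$, then $N(c)=1$ for $c_\alpha<c\le0$. For $c\le c_\alpha$ the function $T_c\circ f$ is concave to the right of the mode.*

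*(c) If $-1<\beta<\cot^2\frac{\pi\alpha}2$, then $\mathrm{lc}_f$ attains a minimum $c_*<c_\alpha$ to the right of the mode, and*

$$N(c)=\begin{cases}1,&c_\alpha\le c\le0,\\2,&c_*<c<c_\alpha,\\0,&c\le c_*.\end{cases}$$

Part (a) is essentially known, see Yamazato (1978), and is included for completeness.

*Proof* Let $\beta=-1$. If $\mathrm{lc}_f<0$ at some point to the right of the mode, Theorem 1 shows that $\log f$ is convex from there on. It is then bounded below by a linear function. This is impossible, because for $\alpha<1$ the density tends to $0$ at a finite right endpoint, and for $\alpha\ge1$ all positive exponential moments are finite (Zolotarev 1986). This proves (a).

From now on let $\beta>-1$. We first verify Condition 2. The characteristic function equals $E(i\xi)$, where

$$E(z)=\exp\bigl((iB-A)z^\alpha\bigr)\quad(\alpha\ne1),\qquad E(z)=\exp\bigl(iBz-\tfrac{2\beta}\pi z\log z\bigr)\quad(\alpha=1),$$

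with

$$B=(1+\beta)\sin\tfrac{\pi\alpha}2>0,\qquad A=\cos\tfrac{\pi\alpha}2-\beta\sin\tfrac{\pi\alpha}2\tan\tfrac{\pi\alpha}2.$$

Fourier inversion gives

$$F_n(x)=\frac1\pi\operatorname{Im}\int_0^{i\infty}z^ne^{-zx}E(z)\,dz.$$

For $S\ge1$ consider the path formed by $[0,S]$ and the parabola $z=s+i(s-S)^2$, $s\ge S$. Between this path and the imaginary axis we have $\log|E(z)|=-(1+o(1))|z|^\alpha$ as $z\to\infty$. For $x>0$ we may therefore integrate along the new path. On the parabola $E$ is bounded, $|z|\le s^2$ and $|dz|\le(1+2s)\,ds$. Hence Condition 2 holds with

$$m(s)=\frac1\pi|E(s)|\sin(Bs^\alpha),\qquad s_0=0,\qquad s_1=(\pi/B)^{1/\alpha}.$$

Next we compute $\gamma$. In the variable $y=Bs^\alpha\in(0,\pi)$,

$$\gamma=1+\alpha\Bigl(\frac{\alpha y^2}{\sin^2y}+(1-\alpha)\,y\cot y-\kappa y\Bigr),\qquad\kappa=(1-\alpha)\tan\frac{\pi\alpha}2\cdot\frac{\cot^2\frac{\pi\alpha}2-\beta}{1+\beta}.$$

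The factor $(1-\alpha)\tan\frac{\pi\alpha}2$ is positive, and for $\alpha=1$ it is to be read as $2/\pi$. Thus $\kappa\le0$ in case (b) and $\kappa>0$ in case (c). The series $y\cot y=1-2\sum_{j\ge1}\zeta(2j)(y/\pi)^{2j}$ and its derivative give

$$\gamma=1+\alpha-\alpha\kappa y+2\alpha\sum_{j\ge1}(2j\alpha-1)\,\zeta(2j)\Bigl(\frac y\pi\Bigr)^{2j}.\tag{9}$$

Among the nonconstant terms of (9), every negative coefficient precedes every positive one. For $\alpha\ge\frac12$ this holds because only the linear coefficient can be negative. For $\alpha<\frac12$ it holds because $\cot^2\frac{\pi\alpha}2>1$, so that $\kappa>0$.

It follows that $d\gamma/dy$, divided by a suitable power of $y$, is strictly increasing. So $\gamma$ is strictly increasing, or first strictly decreasing and then strictly increasing. Theorem 2 applies with $k\le1$ for every $p>0$. Together with Theorem 1, this gives $N(c)\le2$ for all $c\le0$. If $\kappa\le0$, then $\alpha\ge\frac12$ and (9) gives $\gamma>1+\alpha$. In that case $k=0$ for $p\le1+\alpha$, which proves the concavity in (b).

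It remains to examine the tail. Since $m(s)\sim Bs^\alpha/\pi$ as $s\to0$, inequality (2) with fixed $n$ yields

$$F_n(x)\sim\frac B\pi\,\Gamma(n+1+\alpha)\,x^{-n-1-\alpha}\qquad(x\to\infty).\tag{10}$$

Hence $\mathrm{lc}_f\to c_\alpha$. For $c_\alpha<c\le0$ the number $N(c)$ is therefore odd, and so equals 1. For $c<c_\alpha$ it is even.

Finally let $\kappa>0$. Put $p=1+\alpha$ and $w=s^{-\alpha}\chi m$, where the smooth cutoff $\chi$ equals 1 near $0$ and vanishes beyond $S$. As $s\to0$, the formula for $m$ together with (4) and (9) gives

$$w\to B/\pi,\qquad w'=O(s^{\alpha-1}|\log s|),\qquad w''/w\sim\alpha\kappa Bs^{\alpha-2}.$$

The boundary terms at $0$ in the derivation of (7) vanish. Thus (7) holds for $n=0$, up to an error that is exponentially small in $x$. Moreover, with positive constants $C_0$ and $C_2$,

$$W_0\sim C_0x^{-p-2},\qquad W_1=O(x^{-p-1-\alpha}\log x),\qquad W_2\sim C_2x^{-p-\alpha}.$$

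So $D_{0,p}>0$, that is $\mathrm{lc}_f<c_\alpha$, for all large $x$. This shows that $N(c_\alpha)$ is odd and that $\mathrm{lc}_f$ attains a minimum $c_*<c_\alpha$. Part (c) follows. □

By (10), no stable density with $\alpha<2$ is $T_c$-concave for any $c>c_\alpha$. The Cauchy and Lévy densities are known to attain the value $c_\alpha$ (see Laha et al 2021, Examples 1 and 8). We can now list all stable densities that do.

**Corollary 1** *A stable density with $0<\alpha<2$ is $T_{c_\alpha}$-concave if and only if either $(\alpha,\beta)=(1,0)$, or $|\beta|=1$ and $\frac12\le\alpha\le\frac32$.*

*Proof* Apply Theorem 3 to $\beta$ and $-\beta$. For $|\beta|<1$, both must be at least $\cot^2\frac{\pi\alpha}2$, which forces $\alpha=1$ and $\beta=0$. For $|\beta|=1$, one side is log-concave, and the condition on the other side is $\cot^2\frac{\pi\alpha}2\le1$. □

*Remark 2* With $c=c_\alpha$ there is at most one inflection point on each side for every $\beta$, so the mode alone separates them. In case (c) the transformed tail is convex. By (10), its slope increases to $-(B\,\Gamma(1+\alpha)/\pi)^{c_\alpha}$. A line with this slope through any point of the convex part gives an integrable hat for the tail beyond that point. This is the construction in Remark 2 of Botts et al (2011).

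*Remark 3* For $\alpha>\frac12$, dropping the terms with $j\ge2$ in (9) gives

$$\gamma>1+\alpha-\frac{3\alpha\kappa^2}{4(2\alpha-1)}.$$

For $\beta=0$ and $1\le\alpha\le1.6$ we have $\kappa^2=(\alpha-1)^2\tan^2\frac{\pi(\alpha-1)}2\le1.2(\alpha-1)$, and the right side is at least 2. These symmetric densities are therefore $T_{-1/2}$-concave.

### 4.2 Generalized Hyperbolic Distributions

Up to location, the generalized hyperbolic density is proportional to

$$e^{\beta x}q^{\lambda-1/2}K_{\lambda-1/2}(\alpha q),\qquad q=\sqrt{\delta^2+x^2}.$$

We assume $\delta>0$, which makes the density smooth, as well as $\alpha>0$ and $|\beta|\le\alpha$. Equality $|\beta|=\alpha$ is allowed only if $\lambda<0$.

These laws are normal variance-mean mixtures whose mixing laws are generalized gamma convolutions (Halgreen 1979). They are thus extended generalized gamma convolutions (Bondesson 1992, Chapter 7), and so their densities are bell-shaped (Kwaśnicki 2020, Corollary 1.2).

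**Theorem 4** *Let $f$ be a generalized hyperbolic density with the parameters above.*

*(a) If $\lambda\ge1$, then $f$ is log-concave.*

*(b) If $\lambda<1$ and $-1\le c\le0$, then $T_c\circ f$ has at most two inflection points on each side of the mode. For $\lambda\le0$ this holds for all $c\le0$.*

*(c) If $\lambda\le0$, then $f$ is $T_c$-concave for $c\le-1/(1-\lambda)$. If in addition $\beta=0$, it is $T_c$-concave for $c\le-1/(1-2\lambda)$.*

Part (a) is known (Yu 2017), and Theorem 1 gives a short proof of it.

*Proof* It suffices to treat the right side. For $\lambda=1$ the density is proportional to $e^{\beta x-\alpha q}$, which is log-concave. For $\lambda\ne1$ we have

$$\log f(x)+(\alpha-\beta)x\sim(\lambda-1)\log x\qquad(x\to\infty).\tag{11}$$

For $\lambda>1$ no convex function behaves in this way. Thus $\log f$ is not convex in the tail, and (a) follows from Theorem 1.

Let $\lambda<1$ and put $\nu=-\lambda>-1$. Formula 6.645.2 of Gradshteyn and Ryzhik (2007) states, after scaling, that for $x>0$

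$$\int_\alpha^\infty e^{-tx}(t^2-\alpha^2)^{\nu/2}J_\nu\bigl(\delta\sqrt{t^2-\alpha^2}\bigr)\,dt=\sqrt{2/\pi}\;\delta^\nu(\alpha/q)^{\nu+1/2}K_{\nu+1/2}(\alpha q).$$

Substitute $t=s+\beta$. Condition 2 then holds with $s_0=\alpha-\beta$ and with $m$ a positive multiple of $u^\nu J_\nu(\delta u)$, where $u^2=(s+\beta)^2-\alpha^2$.

For $\nu>-1$ the function $J_\nu(z)$ is a positive multiple of $z^\nu\prod_{i\ge1}(1-z^2/j_i^2)$, with $0<j_1<j_2<\cdots$. Put $j_0=0$ and

$$s_i=\sqrt{\alpha^2+j_i^2/\delta^2}-\beta,\qquad s_i'=\sqrt{\alpha^2+j_i^2/\delta^2}+\beta.$$

Then $u^2=(s-s_0)(s+s_0')$, and the $i$th factor of the product is a positive multiple of $(s_i-s)(s+s_i')$. Writing $g_d(s)=(1+d/s)^{-2}$, we obtain on $(s_0,s_1)$

$$\gamma-1=\nu\,(g_{-s_0}+g_{s_0'})+\sum_{i\ge1}(g_{-s_i}+g_{s_i'}).\tag{12}$$

Suppose that $\nu\ge0$. Each $g_d$ in (12) is a convex function of $1/s$, strictly so for $d\ne0$. Hence $\gamma$ is strictly convex in $1/s$, and Theorem 2 applies with $k\le1$ for every $p>0$. Since $g_{-s_0}\ge1$, we also have $\gamma>1+\nu$. If $\beta=0$, then $s_0'=s_0$ and $g_{-s_0}+g_{s_0}\ge2$, so that $\gamma>1+2\nu$. Theorem 2 with $k=0$ now gives (c).

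Suppose that $-1<\nu<0$, and put $a=s_0'/(s+s_0')\in[0,1)$. We have

$$sg_d'-2ag_d=2g_d\Bigl(\frac d{s+d}-a\Bigr).$$

The bracket is nonpositive for $d=-s_0$ and zero for $d=s_0'$. It is positive for $d=-s_i$ and $d=s_i'$ when $i\ge1$. As $\nu<0$, formula (12) gives

$$s\gamma'>2a(\gamma-1).$$

Thus $\gamma'>0$ wherever $\gamma\ge1$. For $p\ge1$ the equation $\gamma=p$ therefore has at most one solution, and $k\le1$. This proves (b) for $c<0$, and the case $c=0$ is covered by Theorem 1. □

*Remark 4* Let $\lambda<1$ and $|\beta|<\alpha$. Then (2) gives $F_n/F_0\to s_0^n$ as $x\to\infty$, so $\mathrm{lc}_f\to0$. The transformed tails are thus concave for every $c<0$, as the sampling algorithm requires. By (11), $\log f$ is not concave in either tail. Hence there are exactly two inflection points on each side for all negative $c$ close to $0$, and the bound in (b) is attained.

## 5 Conclusions

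For bell-shaped densities, the number of inflection points that transformed density rejection needs as input can often be established without a plot. Bell shape alone suffices exactly for the logarithm and the integer roots. For negative exponents and under Condition 2, the first positive lobe of $m$ supplies a bound. For the stable and generalized hyperbolic densities considered here, at most three interior partition points separate the inflection points for all $c\in(-1,0]$. Open questions include the value of the threshold $c_*$ in Theorem 3(c), and the count for stable densities at positive exponents not covered by Theorem 1.
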